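# Error bounds at every noise level for Loewner rational interpolation of frequency-response data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loewner rational interpolation turns frequency-response measurements into a dynamical-system model. Drmač and Peherstorfer showed that Gaussian measurement noise causes an error that is at most linear in the standard deviation, provided that the standard deviation stays below a threshold set by the conditioning of the Loewner pencil. This work shows that no threshold is needed. A linear bound holds at every noise level, in probability and in expectation, and its constant is optimal up to a power of the model order. More precisely, one linear least-squares problem determines the error from above and from below up to a factor proportional to the model order, even if the noiseless pencil is singular. The upper bound extends to the whole imaginary axis and to the $\mathcal L_2$ and $\mathcal L_\infty$ norms. For stable systems and sufficiently many points from an explicit family, the expected pointwise error is at most an absolute constant times the noise level.

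**Keywords:** Loewner framework; rational interpolation; noisy data; probabilistic error bounds

## 1 Introduction

The Loewner approach [2, 12] builds a dynamical-system model of order $n$ from $2n$ values of a transfer function. The model interpolates the data and therefore also their noise. Loewner matrices are often severely ill-conditioned, so perturbation theory for linear systems controls the effect of noise only if the noise is tiny. We show that this limitation comes from the method of analysis. With high probability, the error in the transfer function is at most linear in the standard deviation of the noise, whatever the standard deviation and the condition number are.

The closest earlier work is that of Drmač and Peherstorfer [7]. They prove a linear bound at a single frequency when the standard deviation is below a threshold that is inversely proportional to the condition number of the pencil. They observe linear growth far beyond the threshold, note that the threshold depends on the realization, and leave $\mathcal H_2$ bounds and the selection of points open. Noise in the Loewner approach is studied numerically in [3, 10, 11]. The works [8, 17] analyze the sensitivity of the poles through pseudospectra and eigenvalue perturbation theory. For Padé approximants, forward stability in the well-conditioned case is shown in [4], and the onset of noise-induced spurious poles is investigated in [5] and, for multipoint approximants, in [6]. Finite-sample $\mathcal H_\infty$ bounds are available for other estimators, namely the empirical transfer function estimate [14] and a regularized estimator with a stability constraint [9]. For the Loewner interpolant itself, we are not aware of a probabilistic error bound that goes beyond [7].

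We keep the noise model of [7] and prove three results. Theorem 1 removes the condition on the standard deviation. Theorem 2 bounds the error from both sides at every noise level and covers singular pencils. Theorem 3 holds at all frequencies simultaneously and leads to bounds in system norms. In addition, Proposition 2 recovers the exponentially small failure probability of [7] under a weaker condition and with a smaller constant. The proofs use that a value of the interpolant is a Möbius function of each measurement, with a derivative that is an explicit square. Averaging over one random variable at a time is an idea from the theory of random Schrödinger operators, due to Wegner [16] and, with fractional moments, to Aizenman and Molchanov [1]. The uniform bound also uses Spijker's lemma [13, 15].

## 2 Learning dynamical-system models by rational interpolation

This section recalls the Loewner approach and rewrites it in terms of numerators and denominators.

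### 2.1 Linear time-invariant systems

Let
$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)$$
be a single-input-single-output system of order $N$ with nonsingular $E$ and transfer function $H(s)=C(sE-A)^{-1}B$. We write $\iota=\sqrt{-1}$.

### 2.2 Loewner models

Fix distinct interpolation points $s_1,\dots,s_{2n}\in\mathbb C$ that are not poles of $H$, and set $\mu_i=s_i$ and $\gamma_i=s_{n+i}$ for $i=1,\dots,n$. A data vector $h\in\mathbb C^{2n}$ defines the Loewner and shifted Loewner matrices
$$L_{ij}=\frac{h_i-h_{n+j}}{\mu_i-\gamma_j},\qquad L^{(s)}_{ij}=\frac{\mu_ih_i-\gamma_jh_{n+j}}{\mu_i-\gamma_j},$$
the pencil $G_h(s)=L^{(s)}-sL$, and the vectors $B_h=[h_1,\dots,h_n]^T$ and $C_h=[h_{n+1},\dots,h_{2n}]$. The Loewner model has the transfer function
$$H_h(s)=C_hG_h(s)^{-1}B_h .$$
With the nonsingular Cauchy matrix $M_{ij}=1/(\mu_i-\gamma_j)$ and with $S_\mu=\operatorname{diag}(s-\mu_i)$ and $S_\gamma=\operatorname{diag}(s-\gamma_j)$, we have
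$$G_h(s)=F_E+F_A,\qquad F_E=-\operatorname{diag}(B_h)S_\mu M,\qquad F_A=MS_\gamma\operatorname{diag}(C_h). \tag{1}$$
Unless stated otherwise, $s\in\mathbb C$ is fixed and is not an interpolation point.

### 2.3 Linearized interpolation conditions

Let $\mathcal V$ be the $(2n+1)$-dimensional space of pairs $v=(p,q)$ of complex polynomials with $\deg p\le n-1$ and $\deg q\le n$. Define the residuals
$$r^h_k(v)=p(s_k)-h_kq(s_k),\qquad k=1,\dots,2n,$$
and the linear map $\Phi_{h,s}:v\mapsto(q(s),r^h(v))\in\mathbb C^{2n+1}$. Its determinant $Q(h,s)$ in the monomial basis is affine in each $h_k$ and is a polynomial of degree at most $n$ in $s$. We write $\partial_k=\partial/\partial h_k$. The first lemma is a form of the classical relation between Loewner matrices and barycentric interpolation [2, 12].

**Lemma 1.** *The matrix $G_h(s)$ is nonsingular if and only if $Q(h,s)\ne0$. In this case, the unique pair $v_h=(p_h,q_h)$ with $q_h(s)=1$ and $r^h(v_h)=0$ satisfies $p_h(s)=H_h(s)$. None of the polynomials $Q(\cdot,s)$ and $\partial_kQ(\cdot,s)$ vanishes identically.*

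*Proof.* Let $\omega(z)=\prod_j(z-\gamma_j)$. For $c\in\mathbb C$ and $x,e\in\mathbb C^n$, set
$$q(z)=\omega(z)\Big(c+\sum_{j=1}^nx_j\frac{s-z}{z-\gamma_j}\Big),\qquad p(z)=\omega(z)\sum_{j=1}^n\frac{(s-\gamma_j)(h_{n+j}x_j+e_j)}{z-\gamma_j}.$$
Let $D$ be the nonsingular diagonal matrix with the entries $\omega(\mu_i)$ followed by the entries $\omega'(\gamma_j)(s-\gamma_j)$. Evaluation gives $q(s)=c\,\omega(s)$ and
$$[q(s_k)]_{k=1}^{2n}=D\begin{bmatrix}c\mathbf 1+S_\mu Mx\\ x\end{bmatrix},\qquad r^h(v)=D\begin{bmatrix}G_h(s)x-cB_h+MS_\gamma e\\ e\end{bmatrix}. \tag{2}$$
Thus $(c,x,e)\mapsto(p,q)$ is injective, and so it parametrizes $\mathcal V$. The kernel of $\Phi_{h,s}$ is given by $c=0$, $e=0$, and $G_h(s)x=0$, which proves the equivalence. If $G_h(s)$ is nonsingular and $r^h(v)=0$, then $e=0$ and $x=cG_h(s)^{-1}B_h$. Hence $p(s)=\omega(s)C_hx=q(s)H_h(s)$.

If $B_h=\mathbf 1$ and $C_h=0$, then (1) is nonsingular, and it becomes singular when any one entry of $B_h$ is set to zero. Thus $Q(\cdot,s)$ is nonzero and depends on each of $h_1,\dots,h_n$. Exchanging the roles of $B_h$ and $C_h$ treats the other variables. ∎

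The pair $v_h$ depends on $s$ only through its normalization, so $H_h=p_h/q_h$ as rational functions.

Let $\ell_1,\dots,\ell_{2n}$ be the Lagrange polynomials of $s_1,\dots,s_{2n}$, and abbreviate $\ell_k=\ell_k(s)\ne0$. For $v=(p,q)$ and $v^\circ=(p^\circ,q^\circ)$ in $\mathcal V$, the polynomial $pq^\circ-p^\circ q$ has degree at most $2n-1$. Lagrange interpolation therefore gives, for every $h$,
$$p(s)q^\circ(s)-p^\circ(s)q(s)=\sum_{k=1}^{2n}\ell_k\big(r_k^h(v)\,q^\circ(s_k)-r^h_k(v^\circ)\,q(s_k)\big). \tag{3}$$
If $Q(h,s)\neq0$, define the $2n\times2n$ matrix $T=T(h,s)$ by $Tr=[q(s_k)]_k$, where $(p,q)=\Phi_{h,s}^{-1}(0,r)$. Fix square roots $\sqrt{\ell_k}$. For a vector $\nu$ of positive weights, set
$$K(h,\nu)=\operatorname{diag}\big(\sqrt{\nu_k}\sqrt{\ell_k}\big)\;T\;\operatorname{diag}\big(\sqrt{\nu_k}/\sqrt{\ell_k}\big).$$

**Lemma 2.** *Let $Q(h,s)\ne0$. Then $K(h,\nu)=K(h,\nu)^T$. Every $v\in\mathcal V$ with $q(s)=1$ and residual $r=r^h(v)$ satisfies*
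$$p(s)-H_h(s)=\sum_k\ell_kr_kq_h(s_k),\qquad q(s_k)=q_h(s_k)+(Tr)_k. \tag{4}$$
*Moreover, for all $d\in\mathbb C^{2n}$,*
$$\partial_kH_h(s)=\ell_kq_h(s_k)^2,\qquad Q(h+d,s)=Q(h,s)\det\big(I-\operatorname{diag}(d)T\big). \tag{5}$$

*Proof.* If $q(s)=q^\circ(s)=0$, the left-hand side of (3) vanishes. This says that $\operatorname{diag}(\ell_k)T$ is symmetric, and hence so is $K(h,\nu)$. The first identity in (4) is (3) with $v^\circ=v_h$, and the second follows from $\Phi_{h,s}(v-v_h)=(0,r)$.

For small $d$, the pair $v_{h+d}$ has the residuals $r_k^h(v_{h+d})=d_kq_{h+d}(s_k)$. Inserting it into (4) and letting $d\to0$ gives the derivative. Finally, $\Phi_{h+d,s}\Phi_{h,s}^{-1}$ is block triangular with diagonal blocks $1$ and $I-\operatorname{diag}(d)T$. ∎

## 3 Learning Loewner models from measurements with arbitrary noise level

We now let the data be random. The central estimate is Proposition 1, from which Theorem 1 follows directly.

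### 3.1 Noise model

Let $\epsilon_1,\dots,\epsilon_{2n}\sim\mathcal{CN}(0,1)$ be independent. As in [7], this means that all real and imaginary parts are independent standard normal variables. For $\sigma>0$ and weights $w_k>0$, the noiseless and the noisy data are
$$\hat h_k=H(s_k),\qquad \tilde h_k=H(s_k)+\tau_k\epsilon_k,\qquad \tau_k=\sigma w_k .$$
By rotational invariance, $w_k=|H(s_k)|$ is the relative noise model of [7]. The choice $w_k=1$ is the absolute noise model. Vanishing weights are discussed in Section 3.7.

Since $\frac12(1+x)^2e^{-x/2}\le8e^{-3/2}<2$ for $x\ge0$, the density $\rho$ of $\epsilon_k$ satisfies
$$\rho(z)\le2\chi(z),\qquad \chi(z)=\frac1{\pi(1+|z|^2)^2}. \tag{6}$$
Here $\chi$ is the density of the uniform distribution on the Riemann sphere, and also of the quotient of two independent $\mathcal{CN}(0,1)$ variables. It gives mass $1/(1+t^2)$ to $\{|z|>t\}$.

### 3.2 Noisy Loewner models

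Objects that belong to $\hat h$ carry a hat and those that belong to $\tilde h$ carry a tilde. Thus $\widehat H=H_{\hat h}$ and $\widetilde H=H_{\tilde h}$. By Lemma 1, $\widetilde G(s)$ is almost surely nonsingular, whether or not $\widehat G(s)$ is.

Let $\phi=\|F_E\|_2+\|F_A\|_2$, evaluated at $\hat h$. For relative noise, [7, Theorem 1] bounds $|\widetilde H(s)-\widehat H(s)|$ by a multiple of $\sigma$ with probability at least $1-4e^{-n/2}$. Its hypothesis includes
$$4\sqrt n\,\phi\,\|\widehat G(s)^{-1}\|_2\,\sigma<1, \tag{7}$$
and the factor in front of $\sigma$ in [7, Eq. (27)] is at least $8\sqrt n\,\Psi$, where
$$\Psi=\phi\,\|\widehat G(s)^{-1}\|_2\,\|\widehat C\|_2\,\|\widehat G(s)^{-1}\widehat B\|_2 .$$

### 3.3 Structure of the noise

For $v=(p,q)\in\mathcal V$, define
$$J_k(v)=|\ell_k(s)|\Big(\tau_k|q(s_k)|^2+\frac{|p(s_k)-H(s_k)q(s_k)|^2}{\tau_k}\Big),\qquad J(v)=\sum_{k=1}^{2n}J_k(v). \tag{8}$$
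The first term measures the amplification of noise by the denominator $q$, and the second measures the misfit to the noiseless data. The Hermitian form $J$ is positive definite, because $J(v)=0$ forces $p$ and $q$ to vanish at $2n>n$ points.

Set $\nu_k=\tau_k(1+|\epsilon_k|^2)$. Since $r_k^{\tilde h}(v)=r_k^{\hat h}(v)-\tau_k\epsilon_kq(s_k)$, the Cauchy–Schwarz inequality gives
$$|\ell_k|\,|r_k^{\tilde h}(v)|^2\le\nu_kJ_k(v). \tag{9}$$
The noisy interpolant $\tilde v=(\tilde p,\tilde q)$ has $r_k^{\hat h}(\tilde v)=\tau_k\epsilon_k\tilde q(s_k)$. With (5), this shows
$$J_k(\tilde v)=\nu_k|\ell_k|\,|\tilde q(s_k)|^2=(1+|\epsilon_k|^2)\,\Big|\frac{\partial\widetilde H(s)}{\partial\epsilon_k}\Big|. \tag{10}$$

**Lemma 3.** *For every $k$ and every Borel function $\psi:\mathbb C\to[0,\infty]$,*
$$\mathbb E\big[J_k(\tilde v)^2\,\psi(\widetilde H(s))\big]\le\frac2\pi\int_{\mathbb C}\psi(z)\,\mathrm d^2z .$$

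*Proof.* By Cramer's rule, $\widetilde H(s)$ is the determinant of $v\mapsto(p(s),r^{\tilde h}(v))$ divided by $Q(\tilde h,s)$. Both determinants are affine in $\epsilon_k$. For almost all values of the other noise variables, the map $f:\epsilon_k\mapsto\widetilde H(s)$ is therefore constant or a Möbius transformation. By (6) and (10), the conditional expectation is at most
$$\frac2\pi\int_{\mathbb C}|f'(z)|^2\,\psi(f(z))\,\mathrm d^2z .$$
The integral is zero if $f$ is constant. Otherwise $f$ is injective, and a change of variables shows that the integral equals $\int\psi$. ∎

### 3.4 Bounding the error at every noise level

The next proposition compares the noisy model with an arbitrary deterministic pair $v$, which need not interpolate the data.

**Proposition 1.** *Let $v=(p,q)\in\mathcal V$ satisfy $q(s)=1$, and set $\Gamma(v)=\big(\sum_kJ_k(v)^{1/2}\big)^2$. Then, for all $\sigma>0$ and $t>0$,*
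$$\mathbb P\big(|\widetilde H(s)-p(s)|>t\,\Gamma(v)\big)\le\frac2{t^2}.$$

*Proof.* Let $Y=|\widetilde H(s)-p(s)|$ and $a=t\,\Gamma(v)>0$. Identity (4) for the data $\tilde h$, together with (9) and (10), gives
$$Y\le\sum_k|\ell_k|\,|r_k^{\tilde h}(v)|\,|\tilde q(s_k)|\le\sum_kJ_k(v)^{1/2}J_k(\tilde v)^{1/2}.$$
Dividing by $Y$ on the event $\{Y>a\}$, we obtain
$$\mathbf 1_{\{Y>a\}}\le\sum_kJ_k(v)^{1/2}\,Y_k,\qquad Y_k=\mathbf 1_{\{Y>a\}}\frac{J_k(\tilde v)^{1/2}}{Y}.$$
Lemma 3 yields
$$\mathbb E[Y_k^4]\le\frac2\pi\int_{|z|>a}|z|^{-4}\,\mathrm d^2z=\frac2{a^2}.$$
Minkowski's inequality in $L^4$ now gives $\mathbb P(Y>a)^{1/4}\le\Gamma(v)^{1/2}(2/a^2)^{1/4}$, which is the claim. ∎

If $\widehat G(s)$ is nonsingular, define $g=g(s)\in\mathbb C^{2n}$ by
$$g_k(s)=w_k\,\ell_k(s)\,\frac{\hat q(s_k)^2}{\hat q(s)^2}. \tag{11}$$
By (5), the first-order term of $\widetilde H(s)-\widehat H(s)$ is $\sigma g^T\epsilon$. These first-order coefficients control the error at all noise levels.

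**Theorem 1.** *Let $\widehat G(s)$ be nonsingular and set $C_s=\big(\sum_k|g_k(s)|^{1/2}\big)^2$. For every $\sigma>0$ and $0<\delta<1$,*
$$|\widetilde H(s)-\widehat H(s)|\le\sqrt{2/\delta}\;C_s\,\sigma$$
*holds with probability at least $1-\delta$. Moreover, $\mathbb E|\widetilde H(s)-\widehat H(s)|\le2\sqrt2\,C_s\,\sigma$.*

*Proof.* The noiseless interpolant $\hat v$ has $\hat p(s)=\widehat H(s)$ and $J_k(\hat v)=\sigma|g_k|$, so $\Gamma(\hat v)=C_s\sigma$. Apply Proposition 1 with $t=\sqrt{2/\delta}$. The bound on the expectation follows from $\int_0^\infty\min\{1,2/t^2\}\,\mathrm dt=2\sqrt2$. ∎

The dependence on $\delta$ cannot be improved as $\delta\to0$; see Section 3.7. If $\sigma$ is small in terms of $\delta$, however, the dependence becomes logarithmic.

**Proposition 2.** *Let $\widehat G(s)$ be nonsingular, $0<\delta<1$, $\lambda=\sqrt{2\log(2n/\delta)}$, and $K=K(\hat h,w)$. If $\sigma\lambda\|K\|_2\le1/2$, then*
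$$|\widetilde H(s)-\widehat H(s)|\le2\lambda\|g\|_1\,\sigma$$
*holds with probability at least $1-\delta$. For relative noise,*
$$\|K\|_2\le\phi\,\|\widehat G(s)^{-1}\|_2,\qquad\|g\|_1\le3\Psi. \tag{12}$$

*Proof.* Let $\Delta=\sigma\operatorname{diag}(\epsilon_k)$ and $W=\operatorname{diag}(w_k)$. Since $\mathbb P(|\epsilon_k|>\lambda)=e^{-\lambda^2/2}$, we have $\|\Delta\|_2\le\sigma\lambda$ with probability at least $1-\delta$. We work on this event. The matrices $K$ and $WT$ are diagonally similar, so (5) gives $Q(\tilde h,s)=Q(\hat h,s)\det(I-\Delta K)\ne0$.

Set $u_k=\sqrt{w_k}\sqrt{\ell_k}\,\hat q(s_k)$, and define $\tilde u$ in the same way with $\tilde q$. Then $\|u\|_2^2=\|g\|_1$. The identities (4) with $h=\hat h$ and $v=\tilde v$ read
$$\widetilde H(s)-\widehat H(s)=u^T\Delta\tilde u,\qquad\tilde u=u+K\Delta\tilde u .$$
Hence $\|\tilde u\|_2\le2\|u\|_2$, and the error bound follows.

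Now consider relative noise and split $W=\operatorname{diag}(W_\mu,W_\gamma)$. Let $a=\|F_E\|_2=\|W_\mu S_\mu M\|_2$ and $b=\|F_A\|_2=\|MS_\gamma W_\gamma\|_2$. Equation (2) with $c=0$ gives
$$D^{-1}TD=\begin{bmatrix}S_\mu M\\ I\end{bmatrix}\widehat G(s)^{-1}\begin{bmatrix}I&-MS_\gamma\end{bmatrix}.$$
Therefore there is a nonsingular diagonal matrix $P$ with
$$PKP^{-1}=\begin{bmatrix}a^{-1/2}W_\mu S_\mu M\\ b^{1/2}I\end{bmatrix}\widehat G(s)^{-1}\begin{bmatrix}a^{1/2}I&-b^{-1/2}MS_\gamma W_\gamma\end{bmatrix}.$$
Both outer factors have norm at most $\sqrt{a+b}=\sqrt\phi$. Replacing the entries of $P$ by their moduli does not change $\|PKP^{-1}\|_2$, so we may take $P$ real. Since $K$ is symmetric, $\|K\|_2^2$ is the spectral radius of $K\overline K$, which is similar to $(PKP^{-1})\overline{(PKP^{-1})}$. Thus $\|K\|_2\le\|PKP^{-1}\|_2$, which proves the first inequality in (12).

Finally, $\|g\|_1$ is the largest modulus of the derivative of $h\mapsto H_h(s)$ at $\hat h$ in a direction $d$ with $|d_k|\le|\hat h_k|$. This derivative is
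$$C_d\widehat G^{-1}\widehat B+\widehat C\widehat G^{-1}B_d-\widehat C\widehat G^{-1}G_d\widehat G^{-1}\widehat B .$$
By (1), $\|G_d\|_2\le\phi$ and $\|\widehat G\|_2\le\phi$. It follows that $1\le\phi\|\widehat G^{-1}\|_2$ and $\|B_d\|_2\le\|\widehat B\|_2\le\phi\|\widehat G^{-1}\widehat B\|_2$. Since also $\|C_d\|_2\le\|\widehat C\|_2$, each of the three terms has modulus at most $\Psi$. ∎

For the failure probability $\delta=4e^{-n/2}<1$ of [7], we have $\lambda^2=n+2\log(n/2)\le(1+1/e)n$, so $\lambda\le1.17\sqrt n$. By (12), condition (7) implies the hypothesis of Proposition 2, and $2\lambda\|g\|_1<8\sqrt n\,\Psi$. Both the condition and the constant of [7, Theorem 1] are therefore improved.

### 3.5 Bounding the error from both sides

In this subsection, $\widehat G(s)$ may be singular. Consider the linear least-squares problem
$$\beta_\sigma=\min\{J(v):v\in\mathcal V,\ q(s)=1\}>0. \tag{13}$$
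Let $v_*=(p_*,q_*)$ be its unique minimizer, and set
$$m_\sigma=p_*(s),\qquad\mathcal E_\sigma(z)=\big(\beta_\sigma^2+|z-m_\sigma|^2\big)^{1/2},\quad z\in\mathbb C .$$
These quantities are deterministic. We show that $m_\sigma$ and $\beta_\sigma$ act as the location and the scale of $\widetilde H(s)$.

**Lemma 4.** *For every $z\in\mathbb C$,*
$$\min\{J(v):v\in\mathcal V,\ q(s)=1,\ p(s)=z\}=\mathcal E_\sigma(z)^2/\beta_\sigma. \tag{14}$$

*Proof.* Identify $v\in\mathcal V$ with $(a,b)\in\mathbb C^{2n}\times\mathbb C^{2n}$, where
$$a_k=\sqrt{\ell_k}\sqrt{\tau_k}\,q(s_k),\qquad b_k=\sqrt{\ell_k}\,r_k^{\hat h}(v)/\sqrt{\tau_k}.$$
Then $J(v)=\|v\|_2^2$. The map $\mathcal A(a,b)=(-\bar b,\bar a)$ is an antilinear isometry of $\mathbb C^{4n}$. It preserves orthogonality and satisfies $\mathcal Ax\perp x$. With the inner product linear in its first argument, (3) becomes
$$\langle v,\mathcal Av^\circ\rangle=p(s)q^\circ(s)-p^\circ(s)q(s),\qquad v,v^\circ\in\mathcal V. \tag{15}$$
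Let $\mathcal V_1=\{v\in\mathcal V:q(s)=0\}$ and $\mathcal V_0=\{v\in\mathcal V_1:p(s)=0\}$, so that $\dim\mathcal V_0=2n-1$. By (15), $\mathcal V\subset(\mathcal A\mathcal V_0)^\perp$. Both spaces have dimension $2n+1$, so they are equal.

By minimality, the orthogonal complement of $v_*$ in $\mathcal V$ is $\mathcal V_1$. In particular $v_*\perp\mathcal V_0$, so $\mathcal Av_*\perp\mathcal A\mathcal V_0$. Hence $v^\circ=\mathcal Av_*$ belongs to $\mathcal V$. Since $v^\circ\perp v_*$, we have $q^\circ(s)=0$. Then (15) gives $p^\circ(s)=\langle v^\circ,\mathcal Av_*\rangle=\beta_\sigma$, and it also gives $v^\circ\perp\mathcal V_0$. The pairs admissible in (14) are therefore the orthogonal sums
$$v_*+\frac{z-m_\sigma}{\beta_\sigma}\,v^\circ+v_0,\qquad v_0\in\mathcal V_0 .$$
Their smallest squared norm is $\beta_\sigma+|z-m_\sigma|^2/\beta_\sigma$. ∎

**Theorem 2.** *For every $\sigma>0$, the random variable $(\widetilde H(s)-m_\sigma)/\beta_\sigma$ has a density that is at most $8n^2\chi$. For every $z\in\mathbb C$ and $t>0$,*
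$$\mathbb P\big(|\widetilde H(s)-z|>t\,\mathcal E_\sigma(z)\big)\le\frac{8n^2}{t^2},\qquad\mathbb P\Big(|\widetilde H(s)-z|<\frac{\mathcal E_\sigma(z)}t\Big)\le\frac{8n^2}{t^2}. \tag{16}$$
*The function $\sigma\mapsto\mathcal E_\sigma(z)/\sigma$ is nonincreasing. If $\widehat G(s)$ is nonsingular and $z=\widehat H(s)$, its limit as $\sigma\to0$ is $\|g\|_1$.*

In particular, with probability at least $1-\delta$,
$$\frac{\sqrt\delta}{4n}\,\mathcal E_\sigma(z)\le|\widetilde H(s)-z|\le\frac{4n}{\sqrt\delta}\,\mathcal E_\sigma(z).$$
The choice $z=\widehat H(s)$ describes the error due to noise, and $z=H(s)$ describes the total error.

*Proof.* Lemma 4, applied to $\tilde v$, gives $\mathcal E_\sigma(\widetilde H(s))^2/\beta_\sigma\le\sum_kJ_k(\tilde v)$. For a Borel set $U\subset\mathbb C$, we thus have
$$\mathbf 1_U(\widetilde H(s))\le\sum_{k=1}^{2n}J_k(\tilde v)\,\frac{\beta_\sigma\,\mathbf 1_U(\widetilde H(s))}{\mathcal E_\sigma(\widetilde H(s))^2}.$$
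Minkowski's inequality in $L^2$ and Lemma 3 yield
$$\mathbb P(\widetilde H(s)\in U)\le(2n)^2\,\frac2\pi\int_U\frac{\beta_\sigma^2}{(\beta_\sigma^2+|\zeta-m_\sigma|^2)^2}\,\mathrm d^2\zeta ,$$
which is the bound on the density.

For (16), let $\xi$ have density $\chi$ and set $R=|m_\sigma-z+\beta_\sigma\xi|/\mathcal E_\sigma(z)$. It suffices to show that $\mathbb P(R>t)$ and $\mathbb P(R<1/t)$ are at most $t^{-2}$. By Cauchy–Schwarz, $R^2\le1+|\xi|^2$, which gives the first bound. By rotational invariance, $R$ is distributed as $|b\cos\theta+a\sin\theta|/|b|$, where $a,b\sim\mathcal{CN}(0,1)$ are independent and $\sin\theta=\beta_\sigma/\mathcal E_\sigma(z)$. The Gaussian pair $(b\cos\theta+a\sin\theta,\,b)$ is exchangeable. Hence $R$ and $1/R$ have the same distribution, which gives the second bound.

By (14), $\mathcal E_\sigma(z)^2/\sigma^2$ is the product of the minima of $J/\sigma$ over the two constraint sets in (13) and (14). These sets do not depend on $\sigma$, and $J(v)/\sigma$ is nonincreasing in $\sigma$ by (8). This proves the monotonicity.

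If $z=\widehat H(s)$, then $\hat v$ lies in both sets, so both minima lie between $\beta_\sigma/\sigma$ and $J(\hat v)/\sigma=\|g\|_1$. The inequality $J(v_*)\le\sigma\|g\|_1$ forces $r^{\hat h}(v_*)=O(\sigma)$. Since $\Phi_{\hat h,s}$ is invertible, $v_*\to\hat v$ as $\sigma\to0$. Therefore $\liminf_{\sigma\to0}\beta_\sigma/\sigma\ge\|g\|_1$. ∎

### 3.6 Bounding the error on the imaginary axis

Noise can create poles close to the imaginary axis, and pointwise bounds do not control the resulting narrow peaks. To control them we use the spherical form of Spijker's lemma [13], due to Wegert and Trefethen [15].

**Proposition 3** ([15])**.** *A rational function whose numerator and denominator have degree at most $n$ maps every circle or line to a curve of length at most $2\pi n$ on the Riemann sphere of radius one.*

**Lemma 5.** *Let $a$ and $b$ be polynomials of degree at most $n$, not both zero, and let $\epsilon$ have a density that satisfies (6). Set*
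$$X=\sup_s\frac{(1+|\epsilon|^2)\,|a(s)|}{|a(s)\epsilon+b(s)|},$$
*where $s$ ranges over the points of $\iota\mathbb R$ at which the denominator is nonzero. Then $\mathbb P(X>t)\le27n/t$ for $t>0$, and $\mathbb E[X^\theta]\le(27n)^\theta/(1-\theta)$ for $0<\theta<1$.*

*Proof.* We may assume $a\ne0$ and $t\ge27n$. If $\epsilon$ and $\zeta\in\mathbb C$ have spherical distance $\vartheta$, then
$$\frac{1+|\epsilon|^2}{|\epsilon-\zeta|}=\Big|\bar\epsilon+\frac{1+\bar\epsilon\zeta}{\epsilon-\zeta}\Big|\le|\epsilon|+\cot\frac\vartheta2\le|\epsilon|+\frac2\vartheta .$$
Hence $X>t$ implies that $|\epsilon|>t/2$ or that $\epsilon$ is within spherical distance $r=4/t$ of the image of $\iota\mathbb R$ under $-b/a$.

By Proposition 3, this image is covered by at most $\pi n/r+1$ arcs of length at most $2r$. Its $r$-neighborhood is covered by as many caps of radius $2r$, each of $\chi$-mass $\sin^2r\le r^2$. With (6), we obtain
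$$\mathbb P(X>t)\le\frac8{t^2}+2(\pi nr+r^2)=\frac{8\pi n}t+\frac{40}{t^2}\le\frac{27n}t .$$
Integrating this tail bound gives the moment bound. ∎

We now write $J(v;s)$ for (8). This function is defined and continuous for all $s\in\mathbb C$.

**Theorem 3.** *Let $\sigma>0$, $0<\delta<1$, and $\Theta_\delta=3600\,n^2\delta^{-1}\log(6n/\delta)$. With probability at least $1-\delta$, the function $\widetilde H$ has no pole on $\iota\mathbb R$ and*
$$|\widetilde H(s)-p(s)|\le\Theta_\delta\,J(v;s)$$
*holds simultaneously for all $s\in\iota\mathbb R$ and all $v=(p,q)\in\mathcal V$ with $q(s)=1$.*

*Proof.* Throughout, $Q$ and its derivatives are evaluated at $\tilde h$. By Lemma 1, $Q$ and all $\partial_kQ$ are almost surely nonzero polynomials in $s$. Let $\mathcal S$ be the imaginary axis without their zeros and without the interpolation points.

For $s\in\mathcal S$, let $T=T(\tilde h,s)$ and $K=K(\tilde h,\nu)$, with $\nu$ as in Section 3.3. Let $q(s)=1$ and $r=r^{\tilde h}(v)$. Combining the two identities in (4) gives
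$$p(s)-\widetilde H(s)=\sum_k\ell_kr_kq(s_k)-y^TKy,\qquad y_k=\sqrt{\ell_k}\,r_k/\sqrt{\nu_k}.$$
Set $Z=\max_k(1+|\epsilon_k|^2)^{1/2}$. By (8) and (9), $|\ell_kr_kq(s_k)|\le ZJ_k(v)$ and $|y_k|^2\le J_k(v)$. Thus
$$|p(s)-\widetilde H(s)|\le(Z+\|K\|_F)\,J(v;s). \tag{17}$$

We next bound $\|K\|_F$ uniformly in $s$. By (5), $\partial_kQ=-QT_{kk}$ and $\partial_j\partial_kQ=Q\,(T_{jj}T_{kk}-T_{jk}T_{kj})$. The symmetry of $K$ gives
$$K_{jk}^2=K_{jk}K_{kj}=\nu_j\nu_kT_{jk}T_{kj}=\nu_j\nu_k\,\frac{\partial_kQ}Q\Big(\frac{\partial_jQ}Q-\frac{\partial_j\partial_kQ}{\partial_kQ}\Big).$$
With the suprema taken as in Lemma 5, define
$$X_k=\sup_s\,\nu_k\Big|\frac{\partial_kQ}Q\Big|,\qquad X_{jk}=\sup_s\,\nu_j\Big|\frac{\partial_j\partial_kQ}{\partial_kQ}\Big|,$$
and set $\Sigma_1=\sum_kX_k$ and $\Sigma_2=\sum_{j\ne k}X_kX_{jk}$. Since $\partial_k^2Q=0$, we have $\|K\|_F^2\le\Sigma_1^2+\Sigma_2$ on $\mathcal S$.

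Lemma 5 applies to $X_k$ conditionally on all noise variables other than $\epsilon_k$, and to $X_{jk}$ conditionally on all other than $\epsilon_j$. Moreover, $X_{jk}$ does not depend on $\epsilon_k$, because $\partial_kQ$ does not. For $0<\theta<1$, subadditivity of $x\mapsto x^\theta$ and integration over $\epsilon_k$ first give
$$\mathbb E[\Sigma_1^\theta]\le\frac{2n(27n)^\theta}{1-\theta},\qquad\mathbb E[\Sigma_2^\theta]\le\Big(\frac{2n(27n)^\theta}{1-\theta}\Big)^2 .$$
Choose $\eta=\log(6n/\delta)>1$ and $\theta=\eta/(\eta+1)$. By Markov's inequality, each of $\Sigma_1$ and $\Sigma_2^{1/2}$ is, with probability at least $1-\delta/3$, at most
$$27n\Big(\frac{6n(\eta+1)}\delta\Big)^{1+1/\eta}\le\frac{648\,e\,n^2\eta}\delta .$$
Here we used $(6n/\delta)^{1/\eta}=e$, $\eta+1\le2\eta$, and $(\eta+1)^{1/\eta}\le2$. By (6) and a union bound, $Z\le(12n/\delta)^{1/2}$ with probability at least $1-\delta/3$. Altogether, $Z+\|K\|_F\le\Theta_\delta$ on $\mathcal S$ with probability at least $1-\delta$.

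On this event, (17) and homogeneity give
$$|q(s)|\,|p(s)-q(s)\widetilde H(s)|\le\Theta_\delta\,J(v;s),\qquad v\in\mathcal V,\ s\in\mathcal S .$$
The set $\iota\mathbb R\setminus\mathcal S$ is finite. The choice $v=(0,1)$ shows that $\widetilde H$ has no pole on $\iota\mathbb R$, and the inequality extends to the whole axis by continuity. ∎

In the following, $\mathcal L_2$ and $\mathcal L_\infty$ norms are taken on the imaginary axis.

**Corollary 1.** *Suppose that the pencil $\widehat G$ is regular and that $\widehat H$ has $n$ poles, counted with multiplicity, none of them on $\iota\mathbb R$. Then $\Lambda(s)=\|g(s)\|_1$ belongs to $\mathcal L_2\cap\mathcal L_\infty$. There is an absolute constant $c$ such that, for every $\sigma>0$ and $0<\delta<1$, each of the bounds*
$$\|\widetilde H-\widehat H\|_{\mathcal L_\infty}\le\Theta_\delta\,\|\Lambda\|_{\mathcal L_\infty}\,\sigma,\qquad\|\widetilde H-\widehat H\|_{\mathcal L_2}\le c\,n\sqrt{\frac{\log(6n/\delta)}\delta}\,\|\Lambda\|_{\mathcal L_2}\,\sigma$$
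*holds with probability at least $1-\delta$.*

*Proof.* The polynomial $\hat q$ has degree $n$ and no zero on $\iota\mathbb R$. By (11), $\Lambda$ is continuous there and $\Lambda(s)=O(1/|s|)$. Theorem 3 with $v=\hat v/\hat q(s)$, for which $J(v;s)=\sigma\Lambda(s)$, gives the first bound.

Let $V(s)=|\widetilde H(s)-\widehat H(s)|/(\sigma\Lambda(s))$ and $\Theta=\Theta_{\delta/2}$. Since $C_s\le2n\Lambda(s)$, Theorem 1 gives $\mathbb P(V(s)>t)\le8n^2/t^2$ away from the interpolation points. Hence $\mathbb E\big[\min\{V(s),\Theta\}^2\big]\le1+16n^2\log\Theta$. By Fubini's theorem and Markov's inequality,
$$\big\|\Lambda\min\{V,\Theta\}\big\|_{\mathcal L_2}^2\le\frac2\delta\,(1+16n^2\log\Theta)\,\|\Lambda\|_{\mathcal L_2}^2$$
with probability at least $1-\delta/2$. By Theorem 3, $V\le\Theta$ on the whole axis with probability at least $1-\delta/2$. Since $\log\Theta=O(\log(6n/\delta))$, the second bound follows. ∎

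### 3.7 Remarks on Theorems 1–3

First, the constant in Theorem 1 is optimal up to a power of $n$ for every system and every set of points. As $\sigma\to0$, the quotient $(\widetilde H(s)-\widehat H(s))/\sigma$ tends to $g^T\epsilon$, whose modulus has median $\sqrt{2\log2}\,\|g\|_2$. Any linear bound that holds with probability at least $1/2$ for all small $\sigma$ therefore has a constant of at least $\|g\|_2$. On the other hand, $C_s\le(2n)^{3/2}\|g\|_2$ by Hölder's inequality.

Second, the tail exponent two is exact for every $\sigma>0$. At $B_h=\mathbf 1$ and $C_h=0$, the gradient of $H_h(s)$ with respect to $C_h$ is $G_h(s)^{-1}\mathbf 1\ne0$. Together with Lemma 1, this shows that for some $k$ and almost all values of the other variables, $\epsilon_k\mapsto\widetilde H(s)$ is a nonconstant Möbius transformation with a finite pole. The Gaussian density is positive at the pole, so $t^2$ times the conditional probability of $\{|\widetilde H(s)|>t\}$ has a positive limit. Fatou's lemma gives $\liminf_{t\to\infty}t^2\,\mathbb P(|\widetilde H(s)|>t)>0$. The error thus has a finite mean and an infinite variance.

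Third, $g$ and $J$ depend neither on the realization nor on the partition of the points into $\{\mu_i\}$ and $\{\gamma_j\}$. The bounds therefore have the invariance that the condition in [7] lacks. The partition can still matter for rounding errors and for truncation, which are not considered here.

Fourth, whenever both models are stable, the norms in Corollary 1 are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. This is the setting in which [7] raises the question of an $\mathcal H_2$ bound. We do not claim that $\widetilde H$ is stable.

Fifth, Theorems 1–3 use only (6) and the independence of the noise. As in [7], independence is also required at complex conjugate points. Theorem 1 remains valid if some weights vanish. Indeed, $Q(\tilde h,s)$ is still almost surely nonzero because $Q(\hat h,s)\ne0$, so we can let positive weights tend to zero and apply Fatou's lemma.

## 4 Examples

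We evaluate the bounds analytically in two examples. The first gives interpolation points for which the pointwise bound does not grow with $n$. The second shows that Theorem 2 must depend on $n$ in general.

### 4.1 Stable systems

#### 4.1.1 Problem setup

Let all poles of $H$ have negative real part. Fix $\alpha>0$ and choose
$$s_k=\iota\alpha\cot\frac{\pi k}{2n+1},\qquad k=1,\dots,2n. \tag{18}$$
The Cayley transform $\varphi(\zeta)=(\zeta-\alpha)/(\zeta+\alpha)$ maps $s_k$ to $z_k=e^{2\pi\iota k/(2n+1)}$ and $\infty$ to $1$. Let $d=\lfloor n/2\rfloor$, and let $e_d$ be the $\mathcal L_\infty$ distance from $H$ to the space of functions $a(\zeta)/(\zeta+\alpha)^d$ with $\deg a<d$. This space consists of the polynomials in $\varphi$ of degree at most $d$ that vanish at $\varphi=1$.

The function $H\circ\varphi^{-1}$ is analytic in a disc of radius larger than one and vanishes at $1$. Truncating its Taylor series and subtracting the value at $1$ shows that $e_d\le c_H\varrho^{-d}$, where $c_H$ and $\varrho>1$ depend only on $H$ and $\alpha$. We write $\tau_{\min}$ and $\tau_{\max}$ for the smallest and the largest $\tau_k$.

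#### 4.1.2 Results

**Corollary 2.** *For the points (18), every $s\in\iota\mathbb R$ that is not one of them, and all $\sigma,t>0$,*
$$\mathbb P\Big(|\widetilde H(s)-H(s)|>62\,t\,\big(\tau_{\max}+e_d^2/\tau_{\min}\big)\Big)\le\frac2{t^2}.$$

*Proof.* We may assume $t\ge1$. Set $\bar\tau=\tau_{\max}+e_d^2/\tau_{\min}$, and let $R$ attain the distance $e_d$. The polynomial $f_m(z)=\frac1m\sum_{j=0}^{m-1}z^j$ satisfies $|f_m(e^{\iota\theta})|\le\min\{1,\pi/(m|\theta|)\}$ for $|\theta|\le\pi$. With $m=n-d+1\ge(2n+1)/4$, define
$$q(\zeta)=\Big(\frac{\zeta+\alpha}{s+\alpha}\Big)^nf_m\Big(\frac{\varphi(\zeta)}{\varphi(s)}\Big),\qquad p=Rq .$$
Then $q$ is a polynomial of degree at most $n$ that is divisible by $(\zeta+\alpha)^d$, and $q(s)=1$. Hence $v=(p,q)\in\mathcal V$, and $J_k(v)\le\bar\tau\,|\ell_k(s)|\,|q(s_k)|^2$.

The function $\ell_k(\zeta)(s_k+\alpha)^{2n}/(\zeta+\alpha)^{2n}$ is a polynomial of degree at most $2n$ in $\varphi(\zeta)$. It equals one at $z_k$ and vanishes at the other $(2n+1)$-th roots of unity. It is therefore $f_{2n+1}(\varphi(\zeta)/z_k)$, and
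$$|\ell_k(s)|\,|q(s_k)|^2=\big|f_{2n+1}(\varphi(s)/z_k)\big|\,\big|f_m(z_k/\varphi(s))\big|^2 .$$
Order the angular distances from $\varphi(s)$ to the $z_k$ as $\theta_0\le\theta_1\le\cdots$. Then $\theta_j\ge\pi j/(2n+1)$, so
$$\sum_k|\ell_k(s)|^{1/2}|q(s_k)|\le1+\sum_{j=1}^4j^{-1/2}+4\sum_{j\ge5}j^{-3/2}<7.8 .$$
Thus $\Gamma(v)\le61\bar\tau$. Since $|p(s)-H(s)|\le e_d\le\bar\tau$, Proposition 1 gives the claim. ∎

For absolute noise, Corollary 2 gives
$$\mathbb E|\widetilde H(s)-H(s)|\le351\,\sigma$$
as soon as $c_H\varrho^{-d}\le\sigma$. This holds for all $n$ beyond a threshold that is logarithmic in $1/\sigma$. For relative noise, suppose that $H$ has no zero on $\iota\mathbb R$. Since $|s_k|=O(n)$, the smallest weight decays at most like a power of $n$. The same bound then holds for all large $n$, with $\sigma\|H\|_{\mathcal L_\infty}$ in place of $\sigma$.

These statements include orders $n>N$. In that case, write $H=a/b$ with $\deg a<\deg b\le N$. The pair $((\zeta-s)a,(\zeta-s)b)$ lies in the kernel of $\Phi_{\hat h,s}$, so the noiseless pencil is singular and [7, Theorem 1] applies for no $\sigma$. The untruncated noisy model is nevertheless accurate to the noise level, in expectation at each frequency.

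### 4.2 Points on a circle

#### 4.2.1 Problem setup

Let $H(\zeta)=1/(\zeta^n+1)$, let the $s_k$ be the roots of $\zeta^{2n}+1$, and take $s=0$ and relative noise. If $r^{\hat h}(v)=0$, then $(\zeta^n+1)p-q$ has $2n$ zeros and degree less than $2n$, so $v$ is a multiple of $(1,\zeta^n+1)$. Hence $\widehat G(0)$ is nonsingular and $\hat q(\zeta)=\zeta^n+1$.

#### 4.2.2 Results

Here $\ell_k(0)=1/(2n)$, $|\hat q(s_k)|^2=2$, and $w_k=1/\sqrt2$. Thus $\|g\|_1=\sqrt2$ and $\|g\|_2=1/\sqrt n$. By the last statement of Theorem 2, the ratio $|\widetilde H(0)-\widehat H(0)|/\mathcal E_\sigma(\widehat H(0))$ converges in distribution to $|\epsilon_1|/\sqrt{2n}$ as $\sigma\to0$. The second probability in (16) therefore tends to $1-e^{-n/t^2}$, and its constant $8n^2$ cannot be replaced by any number smaller than $n$. The optimal growth of this constant, between $n$ and $n^2$, remains open.
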